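# Outliers of the precision matrices of AR(p) processes with structural changes: location, existence and identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues that structural changes create outside the bulk spectrum of the precision matrix of an autoregressive process. Yang (2021) described them for order one and left conjectures on higher orders and on identification. For every order, we show that these outliers are the zeros of an explicit determinant, with a finite-sample error bound that is uniform in the number, lengths and sizes of the changes. We give a necessary and sufficient condition for a change to create an outlier. For order one, we prove that the outliers identify a single interval of change and almost every collection of intervals. Nevertheless, the identification conjecture fails with two intervals, for every baseline coefficient.

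## 1 Introduction and main results

Consider the AR($p$) recursion
$$y_t=\sum_{j=1}^p\phi_t^{(j)}y_{t-j}+\xi_t,\qquad t\in\{1,\dots,n\},$$
where $y_t=0$ for $t\le0$ and $\{\xi_t\}$ is white noise of unit variance. Write $\phi_t(z)=1-\sum_j\phi_t^{(j)}z^j$. In the *null model*, every $\phi_t$ equals a nonconstant baseline polynomial $\phi$ with no zeros in the closed unit disc.

A *change of length $h$* is a list $\psi=(\psi_1,\dots,\psi_h)$ of real polynomials of degree at most $p$ with $\psi_t(0)=1$. We regard it as a point of $\mathbb R^{hp}$ and impose no stability condition. In the *structural change model* (SCM), changes $\psi^{(1)},\dots,\psi^{(m)}$ replace $\phi$ on disjoint intervals $[k_j,k_j+h_j-1]$. Let $\Delta$ be the length of the shortest of the $m+1$ baseline stretches before, between and after these intervals.

Classical change point tests, such as those of Page (1955) and Davis et al. (1995), address changes that persist. For short changes, Yang (2021) proposed studying the precision matrix $A_n=[\operatorname{var}(y_1,\dots,y_n)]^{-1}$ and its eigenvalues $\lambda_1(A_n)\ge\dots\ge\lambda_n(A_n)$. Set
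$$f(x)=|\phi(e^{ix})|^2=\sum_{|k|\le p}\gamma_ke^{ikx},\qquad a=\min f,\qquad b=\max f.$$
The bulk spectrum is $[a,b]$. An *outlier* is a point outside $[a,b]$ that is the limit of $\lambda_i(A_n)$ or $\lambda_{n+1-i}(A_n)$ for some fixed $i$.

Yang treats $p=1$, with a fixed number of intervals of fixed length and a constant coefficient on each. In that setting the null model has no outliers, and those of the SCM solve a determinantal equation (Theorems 1.2, 3.2 and 3.3 there). A criterion for their existence and an identification theorem are given for intervals of length one (Theorems 3.1 and 4.1 there). The paper conjectures that identification holds for all lengths (Remark 4.1). It also conjectures that, for general $p$, outliers are absent under the null and present under a change (Section 7).

We know of no later work on these conjectures. In related settings, Korotyaev and Leonova (2022) count the eigenvalues of finitely perturbed half-line Jacobi operators and recover the perturbation from eigenvalues *and resonances*. Borisov et al. (2022) give sufficient conditions for convolution operators with potentials to have discrete spectrum.

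To state our results, associate with a change $\psi$ the column vectors
$$\Phi(z)=(z^{-t}\phi(z))_{t=1}^h,\qquad\Psi(z)=(z^{-t}\psi_t(z))_{t=1}^h.$$
For two such vectors of real Laurent polynomials, define the real matrix
$$[X,Y]_\lambda=\frac1{2\pi}\int_0^{2\pi}\frac{X(e^{ix})Y(e^{ix})^*}{\lambda-f(x)}\,dx.$$
For $\lambda\in(0,a)\cup(b,\infty)$, let
$$M(\lambda)=I_h-[\Psi,\Psi]_\lambda+[\Psi,\Phi]_\lambda\big(I_h+[\Phi,\Phi]_\lambda\big)^{-1}[\Phi,\Psi]_\lambda.\tag{1.1}$$
Let $\mathcal O(\psi)$ be the multiset of zeros of $\det M$, each repeated $\dim\ker M(\lambda)$ times. We call its points the outliers of $\psi$, which the first theorem justifies.

**Theorem 1.1.**

(i) In the null model, $\operatorname{spec}(A_n)\subset[a,b]$ for every $n$.

(ii) A change of length $h$ has at most $h$ outliers on each side of $[a,b]$.

(iii) In the SCM, pool the multisets $\mathcal O(\psi^{(j)})$. List the points above $b$ as $\mathfrak M_1\ge\mathfrak M_2\ge\cdots$ and continue the list with $b$. List those below $a$ as $\mathfrak m_1\le\mathfrak m_2\le\cdots$ and continue with $a$. If $\Delta\ge4p$, then for all $i\le n$,
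$$\big|(\lambda_i(A_n)\vee b)-\mathfrak M_i\big|\ \vee\ \big|(\lambda_{n+1-i}(A_n)\wedge a)-\mathfrak m_i\big|\ \le\ \frac{4\pi^2}{\Delta^2}\sum_{k=1}^pk^2|\gamma_k|.\tag{1.2}$$

For fixed changes and $\Delta\to\infty$, the outliers of $\{A_n\}$ are therefore exactly the points of $\bigcup_j\mathcal O(\psi^{(j)})$. The constant in (1.2) involves only the baseline, so the number, lengths and sizes of the changes may also grow with $n$. The order $\Delta^{-2}$ is optimal (Remark 4.1).

Next we determine when outliers occur. For $C\in\mathbb R^{h\times h}$, put
$$Q_\lambda(C)=CC^\top+[\Psi-C\Phi,\Psi-C\Phi]_\lambda.$$
At an edge $\nu\in\{a,b\}$, we admit only those $C$ for which the integral in $Q_\nu(C)$ converges absolutely. Let $2d_\nu$ be the number of zeros of $f-\nu$ in $[0,2\pi)$, counted with multiplicity. Then $1\le d_\nu\le p$.

**Theorem 1.2.**

(i) A change has no outlier above $b$ if and only if $Q_b(C)\preceq I_h$ for some $C$. It has none below $a$ if and only if $Q_a(C)\succeq I_h$ for some $C$.

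(ii) Let $\nu\in\{a,b\}$. If $h<d_\nu$, every change outside a proper affine subspace of $\mathbb R^{hp}$ has an outlier beyond the edge $\nu$. If $h\ge d_\nu$, a nonempty open set of changes has no outlier beyond that edge.

(iii) If $h\ge p$, or if $h\ge d_a\vee d_b$ and $d_a+d_b\le p$, a nonempty open set of changes has no outliers at all.

Thus the null half of the AR($p$) conjecture is true. Yang had already found changes without outliers for $p=1$, and (iii) shows that the other half fails on an open set for every baseline of every order. On the other hand, almost every change of length one is visible as soon as the spectral density attains its maximum or minimum at a frequency in $(0,\pi)$.

Our last result concerns $p=1$ and $\phi(z)=1-\rho z$. Conjugation by $\operatorname{diag}((-1)^t)$ lets us take $\rho\in(0,1)$. A *pair* $(r,h)$ is the change that replaces $\rho$ by $r$ at $h$ consecutive times. The outliers do not depend on the sign of $r$, and there are none if $|r|\le\rho$. As in Yang's Theorem 4.1, we therefore assume $r>\rho$. A *model* is a finite multiset of pairs. It is *identified* if no other model, with any number of pairs, has the same pooled multiset of outliers.

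**Theorem 1.3.** Fix $\rho\in(0,1)$.

(i) Every model consisting of one pair is identified.

(ii) For any $m$ and $h_1,\dots,h_m$, the model $\{(r_j,h_j)\}_{j=1}^m$ is identified for almost every $(r_1,\dots,r_m)\in(\rho,\infty)^m$.

(iii) For every sufficiently large $h$, there are $r_1,\dots,r_4\in(\rho,1)$ such that the models
$$\{(r_1,h),(r_2,h)\}\qquad\text{and}\qquad\{(r_3,1),(r_4,2h)\}$$
have the same outliers, namely four distinct simple ones.

Part (iii) disproves the identification conjecture whether or not multiplicities are counted, and (i) shows that two intervals is the fewest possible.

Section 2 sets up notation and treats the null model. Section 3 proves Theorems 1.1 and 1.2, and Section 4 proves Theorem 1.3. Section 5 lists the remaining questions. Three technical proofs are given in the Appendix.

## 2 Preliminaries and the null model

Let $L_n$ be the unit lower triangular matrix with $L_n(y_1,\dots,y_n)^\top=(\xi_1,\dots,\xi_n)^\top$. Then $A_n=L_n^\top L_n$. We write $A_{0,n}$ for this matrix under the null.

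Let $S$ be the shift $(Su)_t=u_{t-1}$ on $\ell^2(\mathbb Z)$, and put $L_0=\phi(S)$ and $H_0=L_0^\top L_0$. Under the Fourier transform, $H_0$ is multiplication by $f$, so its spectrum is $[a,b]$.

For a change $\psi$, obtain $L$ from $L_0$ by using $\psi_t$ in row $t$ for $1\le t\le h$, and put $H=L^\top L$. We also write $\Phi,\Psi:\ell^2(\mathbb Z)\to\mathbb R^h$ for rows $1,\dots,h$ of $L_0$ and $L$. Then
$$H=H_0-\Phi^\top\Phi+\Psi^\top\Psi,\qquad[\Psi,\Phi]_\lambda=\Psi(\lambda-H_0)^{-1}\Phi^\top,$$
and similarly for the other brackets.

The operator $I-LL_0^{-1}$ is strictly lower triangular with at most $h$ nonzero rows, so it is nilpotent. Hence $L$ is invertible. By Weyl's theorem, the spectrum of $H$ outside $[a,b]$ consists of isolated positive eigenvalues of finite multiplicity.

*Proof of Theorem 1.1(i).* The operators $\phi(S)$ and $\phi(S)^{-1}$ are lower triangular, with norms $\sqrt b$ and $1/\sqrt a$. Under the null, $L_n$ and $L_n^{-1}$ are their compressions to $\{1,\dots,n\}$. So the singular values of $L_n$ lie in $[\sqrt a,\sqrt b]$. $\square$

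## 3 Outliers of the SCM

### 3.1 A single change

Reducing a finite-rank perturbation to a small determinant is the classical Weinstein–Aronszajn and Birman–Schwinger method. Yang also uses it, following Benaych-Georges and Nadakuditi (2011). We apply it after deleting the changed rows, which makes the perturbation positive and the resulting matrix monotone.

**Proposition 3.1.** The multiset $\mathcal O(\psi)$ is the spectrum of $H$ outside $[a,b]$, with multiplicity. For $\lambda>b$, the number of outliers above $\lambda$ is the number of negative eigenvalues of $M(\lambda)$. For $0<\lambda<a$, the number below $\lambda$ is the number of positive eigenvalues of $M(\lambda)$.

*Proof.* Let $K=H_0-\Phi^\top\Phi\succeq0$. We have
$$\Gamma_\lambda:=I_h+[\Phi,\Phi]_\lambda=\Big(\frac\lambda{2\pi}\int_0^{2\pi}\frac{e^{i(s-t)x}}{\lambda-f(x)}\,dx\Big)_{s,t=1}^h.$$
This matrix is positive definite for $\lambda>b$ and negative definite for $0<\lambda<a$. By the Woodbury formula, $\lambda-K$ is invertible for such $\lambda$, and
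$$M(\lambda)=I_h-\Psi(\lambda-K)^{-1}\Psi^\top.$$
Since $H=K+\Psi^\top\Psi$, the map $u\mapsto\Psi u$ is a bijection from $\ker(\lambda-H)$ onto $\ker M(\lambda)$. Its inverse is $v\mapsto(\lambda-K)^{-1}\Psi^\top v$. This proves the first claim.

As $\Psi$ has rank $h$, we have $M'(\lambda)=\Psi(\lambda-K)^{-2}\Psi^\top\succ0$. So each ordered eigenvalue of $M$ is continuous and strictly increasing on each of the two intervals. It remains to find their signs near $\infty$ and near $0$.

Clearly $M(\lambda)\to I_h$ as $\lambda\to\infty$. The kernel of $K$ consists of those $u$ for which $L_0u$ is supported on $\{1,\dots,h\}$, so it has dimension $h$. For such $u$ we have $\|\Psi u\|=\|Lu\|$, and hence $\Psi$ maps $\ker K$ bijectively onto $\mathbb R^h$. Let $P$ be the orthogonal projection onto $\ker K$. Since $0$ is isolated in the spectrum of $K$,
$$M(\lambda)=-\lambda^{-1}\Psi P\Psi^\top+O(1)\prec0\qquad\text{as }\lambda\downarrow0.$$
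Both counts follow. $\square$

In particular, Theorem 1.1(ii) holds.

### 3.2 The general SCM and proof of Theorem 1.1(iii)

We use a discrete form of IMS localization (Cycon et al., 1987, Chapter 3). Let $H_j$ be the operator $H$ of the $j$th change, translated to its position in time, and let $W_j=[k_j-p,k_j+h_j-1]$. The matrices $A_n$ and $H_j$ have bandwidth $p$. Their $(s,t)$ entry is $\gamma_{s-t}$ unless $s,t$ lie in a common $W_i$ or, for $A_n$, both exceed $n-p$. Define
$$\theta_j(t)=\frac\pi2\Big(1-\frac{4\operatorname{dist}(t,W_j)}\Delta\Big)_+,\qquad\theta=\sum_j\theta_j,\qquad\chi_j=\sin\theta_j,\qquad\chi_0=\cos\theta.$$
Since $\Delta\ge4p$, the supports of the $\theta_j$ lie in $[1,n-p]$ and are more than $p$ apart. Consequently,
$$\chi_0A_n\chi_0=\chi_0A_{0,n}\chi_0,\qquad\chi_jA_n\chi_j=\chi_jH_j\chi_j,\qquad\chi_iA_n\chi_j=0\quad(1\le i<j).\tag{3.1}$$

Let $\delta$ be the right side of (1.2). The $(s,t)$ entry of $A_n-\sum_{j=0}^m\chi_jA_n\chi_j$ is
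$$(A_n)_{st}\{1-\cos(\theta(s)-\theta(t))\}=\gamma_{s-t}\{1-\cos(\theta(s)-\theta(t))\},$$
because $\theta(s)=\theta(t)$ at the exceptional entries. Its modulus is at most $2\pi^2(s-t)^2|\gamma_{s-t}|/\Delta^2$. Summing along rows shows that this symmetric matrix has norm at most $\delta$. In the same way,
$$\|H_j-\chi_jH_j\chi_j-(\cos\theta_j)H_j(\cos\theta_j)\|\le\delta.$$

Now consider the isometries
$$Vu=(\chi_0u,\chi_1u,\dots,\chi_mu),\qquad V'(v_1,\dots,v_m)=\Big(\sum_j\chi_jv_j,\ (\cos\theta_1)v_1,\dots,(\cos\theta_m)v_m\Big),$$
both with values in $\mathbb R^n\oplus\ell^2(\mathbb Z)^m$. By (3.1),
$$\Big\|A_n-V^\top\Big(A_{0,n}\oplus\bigoplus_jH_j\Big)V\Big\|\le\delta,\qquad\Big\|\bigoplus_jH_j-V'^\top\Big(A_n\oplus\bigoplus_jH_0\Big)V'\Big\|\le\delta.$$

Compression by an isometry cannot increase the $i$th largest min–max value. By Theorem 1.1(i) and Proposition 3.1, that value is $\mathfrak M_i$ for $\bigoplus_jH_j$, with or without the summand $A_{0,n}$. For $A_n\oplus\bigoplus_jH_0$ it is $\lambda_i(A_n)\vee b$. Therefore
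$$\lambda_i(A_n)\le\mathfrak M_i+\delta,\qquad\mathfrak M_i\le(\lambda_i(A_n)\vee b)+\delta.$$
Since $\mathfrak M_i\ge b$, this is the bound at the upper edge. Applying the same argument to the negatives of the operators gives the bound at the lower edge. $\square$

### 3.3 Existence of outliers and proof of Theorem 1.2

*Proof of (i).* With $C_\lambda=[\Psi,\Phi]_\lambda\Gamma_\lambda^{-1}$, completing the square gives
$$Q_\lambda(C)-I_h=(C-C_\lambda)\Gamma_\lambda(C-C_\lambda)^\top-M(\lambda).$$
For $\lambda>b$, the set $\{C:Q_\lambda(C)\preceq I_h\}$ is therefore compact, and it is nonempty exactly when $M(\lambda)\succeq0$. These sets decrease as $\lambda\downarrow b$. By monotone convergence, their intersection is $\{C:Q_b(C)\preceq I_h\}$.

The intersection is thus nonempty if and only if $M(\lambda)\succeq0$ for all $\lambda>b$. By Proposition 3.1, this means that there is no outlier above $b$.

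For $0<\lambda<a$, the set $\{C:Q_\lambda(C)\succeq I_h\}$ is compact because $\Gamma_\lambda\prec0$. It is nonempty exactly when $M(\lambda)\preceq0$, and it decreases as $\lambda\uparrow a$. We conclude in the same way. $\square$

*Proof of (ii).* Let $q_\nu$ be the real polynomial of degree $d_\nu$, with $q_\nu(0)=1$, whose roots are the points $e^{ix}$ with $f(x)=\nu$, each taken with half its multiplicity. The ratio $|f-\nu|/|q_\nu(e^{ix})|^2$ is bounded above and away from zero. So $C$ is admissible at $\nu$ exactly when $q_\nu$ divides every entry of $\Psi-C\Phi$.

The ring $\mathcal R=\mathbb R[z,z^{-1}]/(q_\nu)$ has dimension $d_\nu$, and any $d_\nu$ consecutive powers of $z$ form a basis. Since $\phi$ is invertible in $\mathcal R$, the entries of $\Phi$ span a subspace of dimension $h\wedge d_\nu$.

Suppose $h<d_\nu$. If there is no outlier beyond $\nu$, then by (i) the class of $z^{-1}\psi_1$ lies in this proper subspace. The affine map from the $p$ coefficients of $\psi_1$ to that class is onto, because $d_\nu\le p$. This proves the first assertion.

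Suppose $h\ge d_\nu$. Put $\varsigma=1$ if $\nu=a$ and $\varsigma=-1$ if $\nu=b$. Choose a polynomial $g$ with
$$\deg g\le p,\qquad g(0)=0,\qquad g\equiv\varsigma\phi\pmod{q_\nu}.\tag{3.2}$$
For example, take $g=\varsigma(\phi-q_\nu)$. For the change $\psi_t=\phi+\varepsilon g$, $1\le t\le h$, the matrix $C=(1+\varsigma\varepsilon)I_h$ is admissible, and
$$Q_\nu(C)=(1+2\varsigma\varepsilon)I_h+O(\varepsilon^2).$$
So the inequality in (i) holds strictly for small $\varepsilon>0$.

The entries of $\Phi$ span $\mathcal R$, so for nearby changes we can choose an admissible $C$ depending affinely on the change. The function $Q_\nu$ is quadratic on the finite-dimensional space of admissible $(\Psi,C)$, and hence continuous. The strict inequality therefore persists in a neighbourhood. $\square$

*Proof of (iii).* If $d_a+d_b\le p$, the Chinese remainder theorem for the coprime moduli $z,q_a,q_b$ gives a single $g$ satisfying (3.2) at both edges. For $h\ge d_a\vee d_b$, the preceding argument then applies to both edges at once.

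For $h\ge p$, take the *restart*, in which $\psi_t$ consists of the terms of $\phi$ of degree less than $t$. Lemma A.1 gives $\delta>0$ such that
$$a\|u\|^2+\delta\sum_{t=1-p}^hu_t^2\ \le\ \|Lu\|^2\ \le\ b\|u\|^2-\delta\sum_{t=1-p}^hu_t^2.\tag{3.3}$$
A sufficiently small perturbation of $\psi$ alters $\|Lu\|^2$ by at most $\delta\sum_{t=1-p}^hu_t^2$. The spectrum of $H$ therefore stays in $[a,b]$. $\square$

**Remark 3.1.** Let $\phi(z)=1+\alpha z+\beta z^2$ with $0<\beta<1$ and $|\alpha|(1+\beta)<4\beta$. Then $f-a=\beta|q_a|^2$, where $q_a(z)=1+\alpha(1+\beta)z/(2\beta)+z^2$. By Theorem 1.2(i), a change of length one has an outlier below $a$ unless it lies on the segment
$$\psi_1=C\phi+(1-C)q_a,\qquad1\le C\le\frac{1+\beta}{1-\beta}.$$

## 4 Parameter identification

Throughout this section, $p=1$ and $r=\rho e^\eta$ with $\eta>0$. We call outliers below $a=(1-\rho)^2$ *left* outliers and those above $b=(1+\rho)^2$ *right* outliers.

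### 4.1 The outliers of one pair

Set $\sigma=\rho$ on the left and $\sigma=-\rho$ on the right, and put $\tau=\sigma e^\eta$. Parametrize $\lambda$ by $\kappa>0$, and define $c$, through
$$\lambda=1+\sigma^2-2\sigma\cosh\kappa=1+\tau^2-2\tau c.$$
Equivalently,
$$c=e^{-\eta}\cosh\kappa+\sigma\sinh\eta.\tag{4.1}$$
Write $c=\cos\omega$, with $\omega$ imaginary when $c>1$, and put
$$T=\cos h\omega,\qquad U=\frac{\sin h\omega}{\sin\omega},\qquad c_0=e^{-\eta}+\sigma\sinh\eta.$$
For integer $h$, both $T$ and $U$ are Chebyshev polynomials in $c$. Equation (4.2) below is a trigonometric form of Yang's determinantal equation.

**Lemma 4.1.** The outliers of $(r,h)$ are simple, and they are given by the solutions of
$$T\sinh\kappa=(\cosh\eta-c\cosh\kappa)\,U.\tag{4.2}$$
Their number on the side $\sigma$ is
$$1+\#\{1\le j<h:\cos(j\pi/h)>c_0\}.\tag{4.3}$$

*Proof.* We have $(Hu)_t=(1+\rho_{t+1}^2)u_t-\rho_tu_{t-1}-\rho_{t+1}u_{t+1}$, where $\rho_t=r$ for $1\le t\le h$ and $\rho_t=\rho$ otherwise. On the right side, we conjugate by $\operatorname{diag}((-1)^t)$. On either side the coefficients are then $\sigma$ and $\tau$.

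Up to scale, an eigenvector satisfies $u_t=e^{\kappa t}$ for $t\le0$. The recursion gives
$$u_t=\frac{\sin(t+1)\omega-e^{-\eta-\kappa}\sin t\omega}{\sin\omega},\qquad0\le t\le h.$$
Decay at $+\infty$ requires $u_{h+1}=e^{-\kappa}u_h$. By the equation at $t=h$, this says $e^\kappa u_h=e^\eta u_{h-1}$, which is (4.2).

No solution has $U=0$, so (4.2) is equivalent to $F=0$, where
$$F(c,\kappa)=\frac TU-\frac{\cosh\eta-c\cosh\kappa}{\sinh\kappa}.$$
Its partial derivatives are
$$\partial_cF=\frac{h-cTU}{(1-c^2)U^2}+\coth\kappa,\qquad\partial_\kappa F=\frac{\cosh\eta\cosh\kappa-c}{\sinh^2\kappa}.\tag{4.4}$$
The first is positive, since $|cTU|\le h$ for $|c|<1$ and $cTU\ge h$ for $|c|>1$. The second is positive along the curve (4.1).

As $\kappa$ runs over $(0,\infty)$, the value $c$ increases from $c_0<\cosh\eta$ to $\infty$. The poles $\cos(j\pi/h)$ divide this range into intervals, and on each interval $F$ increases from $-\infty$ to $+\infty$. This gives (4.3). $\square$

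For real $h\ge2$, the same argument gives exactly one solution with $c>\cos(\pi/h)$ on each side. We call it the *principal solution* and mark it by a subscript $L$ or $R$. For integer $h$ it is the outermost outlier on that side. For $h=1$, the principal solution is the only solution.

Put $v=c-\tau$. From the definitions,
$$\lambda=v^2+1-c^2,\qquad v\sinh\eta=\cosh\kappa-c\cosh\eta,\tag{4.5}$$
and hence
$$\lambda\sinh^2\eta=(\cosh\eta-c\cosh\kappa)^2+(1-c^2)\sinh^2\kappa.$$
At a principal solution we have $U>0$. Since $T^2+(1-c^2)U^2=1$, equation (4.2) gives $\lambda>0$ and, with $s=\sqrt\lambda$,
$$\sinh\kappa=sU\sinh\eta,\qquad\cosh\eta-c\cosh\kappa=sT\sinh\eta,\qquad sT+cv=(1-c^2)\coth\eta.\tag{4.6}$$

We measure distance from the bulk by
$$w=\frac{\sinh\kappa}{\sqrt\lambda}=\Big\{\frac{(\lambda-a)(\lambda-b)}{4\rho^2\lambda}\Big\}^{1/2}.$$
On each side, $w$ is a strictly increasing function of that distance. By (4.6), a principal solution has $w=U\sinh\eta$. In particular, $w_L=w_R=\sinh\eta$ when $h=1$.

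**Remark 4.1.** The order $\Delta^{-2}$ in (1.2) cannot be improved. Take $n=2\Delta+1$ and a change of length one at time $\Delta+1$, with $r=\rho+\rho/(5n)$. With $u_0=0$,
$$b\|u\|^2-u^\top A_{0,n}u\ge\rho\sum_{t=1}^n(u_t+u_{t-1})^2\ge\frac\rho n\max_tu_t^2.$$
The change adds at most $5(r-\rho)\max_tu_t^2$ to the quadratic form, so $\lambda_1(A_n)\le b$. However, $\mathfrak M_1-b\ge4\rho^2\sinh^2\eta\ge\rho^2/(25n^2)$.

### 4.2 Comparison of two pairs

The next lemma shows that the two outermost outliers trade size against length at different rates.

**Lemma 4.2.** For real $h\ge2$, the functions $\kappa_L$ and $\kappa_R$ are smooth in $(\eta,h)$ and have positive partial derivatives. The ratio $N=\partial_\eta\kappa/\partial_h\kappa$ satisfies
$$N=\frac{hv+sU}{\omega\sin\omega}\qquad(c\ne1).\tag{4.7}$$
Moreover, $N_L<N_R$ and $w_L>w_R$.

*Proof.* See Appendix A.2. $\square$

**Lemma 4.3.** Suppose that $h<h'$ and that $(r,h)$ and $(r',h')$ have the same smallest outlier. Then:

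(a) the largest outlier of $(r',h')$ is strictly smaller than that of $(r,h)$;

(b) $(r',h')$ has at least as many left outliers as $(r,h)$.

*Proof.* If $h=1$, then $w_R'<w_L'=w_L=w_R$, which is (a). Part (b) follows from (4.3).

Let $h\ge2$. By Lemma 4.2, the two pairs are joined by a level curve $(\eta(t),t)$ of $\kappa_L$, where $t\in[h,h']$ and $\dot\eta=-1/N_L<0$. Along this curve,
$$\frac{d\kappa_R}{dt}=\partial_h\kappa_R\,\Big(1-\frac{N_R}{N_L}\Big)<0.$$
This proves (a).

For (b), we work on the left side, where $c_0=(1+r^2-a)/(2r)>0$. If $c_0\ge1$, the pair $(r,h)$ has one left outlier and there is nothing to prove. Otherwise $r<2-\rho$, and this remains true along the curve. Write $c_0=\cos\omega_0$ with $\omega_0\in(0,\pi/2)$. For integer $t$, the count (4.3) equals $\lceil t\omega_0/\pi\rceil$, so it suffices to show that $t\omega_0$ increases.

With $v_0=c_0-r$, we have $\partial_\eta c_0=-v_0$. Hence
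$$\frac d{dt}(t\omega_0)=\omega_0-\frac{tv_0}{N_L\sin\omega_0}.$$
This is positive if $v_0\le0$. If $v_0>0$, then $v>v_0>0$, and the last identity in (4.6) rules out $c\ge1$. So $0<\omega<\omega_0$, and (4.7) gives $N_L>tv_0/(\omega_0\sin\omega_0)$. The derivative is again positive. $\square$

### 4.3 Proof of Theorem 1.3

*Proof of (i).* Suppose that $\{(r_j,h_j)\}_{j=1}^m$ has the same outliers as $(r,h)$. Label the pairs so that $(r_1,h_1)$ carries the smallest outlier. By (4.3), every pair has at least one outlier on each side.

If $h_1<h$, Lemma 4.3(a) shows that $(r_1,h_1)$ has an outlier above all those of $(r,h)$, which is impossible. If $h_1>h$, Lemma 4.3(b) shows that $(r_1,h_1)$ accounts for all the left outliers. Then $m=1$, which contradicts Lemma 4.3(a).

Hence $h_1=h$. Since $\kappa_L$ is strictly increasing in $\eta$, we get $r_1=r$, and therefore $m=1$. $\square$

*Proof of (ii).* For fixed $\lambda$ and $h$, equation (4.2) is a Laurent polynomial equation in $e^\eta$. It is not an identity, since at $\eta=0$ it reads $T\sinh\kappa=-U\sinh^2\kappa$ with $T,U>0$. Thus each $\lambda$ is an outlier of only countably many pairs.

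Call two pairs *linked* if some pair shares an outlier with each of them. Each pair is linked to only countably many pairs. By Fubini's theorem, for almost every $(r_1,\dots,r_m)$ no two of the $(r_j,h_j)$ are linked. In particular, their sets of outliers are disjoint.

Take any model with the same outliers. Each of its pairs has all its outliers in exactly one of these $m$ sets. The model therefore splits into $m$ groups, and the $j$th group has the same outliers as $(r_j,h_j)$. Now apply (i) to each group. $\square$

For (iii), we express the right outlier of a weak change as a function of the left one.

**Lemma 4.4.** There is a constant $K_0=K_0(\rho)$ with the following property. For every $h\in\mathbb N$ and $X\ge K_0h$, there is an $r\in(\rho,1)$ such that $(r,h)$ has exactly two outliers and $1/w_L=X$. The function $G_h(X)=1/w_R$ is continuous, and
$$G_h(X)=X+\frac{2\rho}3\Big(h-\frac1h\Big)-\frac{4\rho}{45}\,\frac{(h^2-1)(4h^2-1)}{h^2X}+O\Big(\frac{h^3}{X^2}\Big),\tag{4.8}$$
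where the implied constant depends only on $\rho$.

*Proof.* See Appendix A.3. $\square$

*Proof of (iii).* Let $h\ge2\vee2K_0$. We know that $G_1(X)=X$, and Lemma 4.2 gives $G_h(X)>X$. So the function
$$D(X)=G_{2h}(X)-G_h(G_h(X))$$
is defined and continuous on $[h^2,\infty)$. By (4.8),
$$\lim_{X\to\infty}D(X)=\frac\rho h>0,\qquad D(h^2)=-\frac{4\rho}{45}(16-8)+O(h^{-1}).$$
For large $h$ the second quantity is negative, so $D$ has a zero $X_0$. Put $X_1=G_h(X_0)$ and $X_2=G_h(X_1)=G_{2h}(X_0)$. Then $X_0<X_1<X_2$, and Lemma 4.4 supplies four pairs, each with exactly two outliers:

| Model | Length | $1/w_L$ | $1/w_R$ |
|---|---|---|---|
| first | $h$ | $X_0$ | $X_1$ |
| first | $h$ | $X_1$ | $X_2$ |
| second | $1$ | $X_1$ | $X_1$ |
| second | $2h$ | $X_0$ | $X_2$ |

Both models have left outliers with coordinates $X_0,X_1$ and right outliers with coordinates $X_1,X_2$. $\square$

The four pairs sit at the corners of a rectangle. Closed paths of this kind are the classical obstruction in the theory of sums of univariate functions (Diliberto and Straus, 1951).

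## 5 Concluding remarks and extensions

Adding the same pairs to both models in Theorem 1.3(iii) gives counterexamples for every $m\ge2$. The outliers record neither where a change occurs nor which left and right outliers belong to the same interval. The counterexample exploits the second loss.

Three questions are not settled here. First, Theorem 1.2(ii) gives the exact threshold at each edge separately. When $d_a\vee d_b\le h<p<d_a+d_b$, we do not know whether an open set of changes always avoids both edges at once. Second, our counterexamples have the same number of intervals, so $m$ itself may still be identifiable. Third, we have not studied identification for $p\ge2$.

## Appendix A. Technical lemmas and proofs

### A.1 The restart

**Lemma A.1.** For $h\ge p$, the restart satisfies (3.3) for some $\delta>0$.

*Proof.* For a real power series $g$ that is analytic near the closed unit disc, let $\mathcal T_g$ be the lower triangular Toeplitz operator on $\ell^2(\mathbb N)$ with symbol $g$. Since $\mathcal T_g^\top u$ is a restriction of $g(S)^\top u$, we have $\|\mathcal T_g^\top u\|\le\|\mathcal T_gu\|$.

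After reversing the nonpositive half-axis, $L=\mathcal T_\phi^\top\oplus\mathcal T_\phi$. It suffices to show, for each summand $B$, that each coordinate $u_t^2$ is bounded by a constant times $b\|u\|^2-\|Bu\|^2$, and also by a constant times $\|Bu\|^2-a\|u\|^2$.

By the Fejér–Riesz theorem, $b-f=|g_b|^2$ and $f-a=|g_a|^2$ for real polynomials $g_a,g_b$ without zeros in the open disc. The Taylor coefficients of $1/g_\nu$ grow at most polynomially. Forward substitution therefore gives a constant $K_1$ with
$$|u_t|\le K_1t^{K_1}\|\mathcal T_{g_\nu}u\|,\qquad t\in\mathbb N,\quad\nu\in\{a,b\}.\tag{A.1}$$
For $B=\mathcal T_\phi$, the two quadratic forms are $\|\mathcal T_{g_b}u\|^2$ and $\|\mathcal T_{g_a}u\|^2$, so (A.1) proves the claim.

For $B=\mathcal T_\phi^\top$, the claim at the edge $b$ follows from $\|\mathcal T_\phi^\top u\|\le\|\mathcal T_\phi u\|$. At the edge $a$, put $u'=\mathcal T_{1/\phi}\mathcal T_\phi^\top u$. Then $u=\mathcal T_{1/\phi}^\top\mathcal T_\phi u'$, so $\|u\|\le\|u'\|$ and
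$$\|\mathcal T_\phi^\top u\|^2-a\|u\|^2\ge\|\mathcal T_\phi u'\|^2-a\|u'\|^2=\|\mathcal T_{g_a}u'\|^2.$$
Each row of $\mathcal T_{1/\phi}^\top\mathcal T_\phi$ decays exponentially. Applying (A.1) to $u'$ thus bounds each $|u_t|$ by a constant times $\|\mathcal T_{g_a}u'\|$. $\square$

### A.2 Proof of Lemma 4.2

**Step 1: proof of (4.7).** Smoothness follows from (4.4) and the implicit function theorem. Substitute (4.1) into $F$ and differentiate at fixed $\kappa$. First,
$$F_h=-\frac{\omega}{U^2\sin\omega}<0.$$
So $\partial_h\kappa>0$, $\partial_hc>0$ and $N=F_\eta/F_h$.

Since $\partial_\eta c=-v$, we have $F_\eta=-v\,\partial_cF-\sinh\eta/\sinh\kappa$. Using (4.4) and the first identity in (4.6),
$$-(1-c^2)U^2F_\eta=hv+\frac Us\Big[1-c^2+v\Big\{\frac{(1-c^2)\cosh\kappa}{\sinh\eta}-csT\Big\}\Big].$$
By (4.5) and the second identity in (4.6), the expression in braces equals $v$. The square bracket is then $s^2$, and (4.7) follows.

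**Step 2: elimination of $\sigma$.** Note that $c>\cos(\pi/h)\ge0$. If $c<1$, then $|v|<s$, so $s(T+c)>sT+cv>0$ by (4.6). This forces $(h+1)\omega<\pi$. In all cases, therefore,
$$\omega^2<\frac{\pi^2}{(h+1)^2},\qquad U>1,\qquad T>-c.$$

Assume $c\ne1$, and put $E=\coth\eta$ and $R=(U^2+E^2-1)^{1/2}>E$. We have $c^2-T^2=(1-c^2)(U^2-1)$ and $s^2-v^2=1-c^2$. Hence
$$(cs+Tv)^2=(sT+cv)^2+(c^2-T^2)(s^2-v^2)=(1-c^2)^2R^2.$$
Solve $cs+Tv=\pm(1-c^2)R$ together with $sT+cv=(1-c^2)E$. The minus sign would give $(U^2-1)s=-cR-TE<0$. Therefore
$$(U^2-1)s=cR-TE,\qquad(U^2-1)v=cE-TR.$$

Insert these in (4.7), and use
$$\frac{\sin2\omega}{\sin^2h\omega-\sin^2\omega}=\cot(h-1)\omega-\cot(h+1)\omega,$$
$$\frac{\sin2h\omega}{\sin^2h\omega-\sin^2\omega}=\cot(h-1)\omega+\cot(h+1)\omega.$$
The result is
$$2N=E\,(g_{h+1}-g_{h-1})+\Big(1+\frac1{U^2\sinh^2\eta}\Big)^{1/2}(g_{h+1}+g_{h-1}-2g_1),\tag{A.2}$$
where
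$$g_t=\frac1{\omega^2}-\frac{t\cot t\omega}\omega=\sum_{j\ge1}\frac2{(j\pi/t)^2-\omega^2}.$$
Since $\partial_hc>0$, formula (A.2) extends to $c=1$ by continuity.

**Step 3: monotonicity.** For $1\le t'<t\le h+1$, the series shows that $g_t-g_{t'}$ is positive and strictly increasing in $\omega^2$. Also,
$$\frac{\partial\log U}{\partial(\omega^2)}=-\frac{g_h-g_1}2<0.$$
For fixed $(\eta,h)$, the right side of (A.2) is thus a positive, strictly increasing function of $\omega^2$. This function is the same on both sides of the bulk. In particular, $\partial_\eta\kappa>0$.

It remains to show that $c_L>c_R$. If $c_L\le c_R$, then $\kappa_L<\kappa_R$ by (4.1). The function $F(c,\kappa)$ does not involve $\sigma$, so (4.4) gives the contradiction
$$0=F(c_L,\kappa_L)<F(c_L,\kappa_R)\le F(c_R,\kappa_R)=0.$$
Hence $\omega_L^2<\omega_R^2$. It follows that $N_L<N_R$ and $U_L>U_R$, and the latter gives $w_L>w_R$. $\square$

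### A.3 Proof of Lemma 4.4

Put $\varepsilon=\sinh\eta$ and $\mu=h^2\varepsilon$. Assume $\mu\le\mu_0$, where $\mu_0=\mu_0(\rho)\le1$ is small. All implied constants below depend only on $\rho$.

For small $\mu_0$ we have $r<1$. Since $\|L-I\|=r$, every outlier lies in $[(1-r)^2,(1+r)^2]$, so $c\le1$. Also,
$$c>c_0\ge1-2\varepsilon\ge1-2/h^2\ge\cos(\pi/h).$$
By (4.3), there is exactly one outlier on each side. Moreover, $\delta=1-c$ lies in $[0,2\varepsilon]$.

The polynomial $U$ has degree $h-1$ and is bounded by $h$ on $[-1,1]$. By Markov's inequality, its third derivative is $O(h^7)$ there. Taylor expansion at $c=1$ gives
$$\frac Uh=1-\frac{h^2-1}3\,\delta+\frac{(h^2-1)(h^2-4)}{30}\,\delta^2+O(\mu^3).$$
From $\sinh\kappa=sU\varepsilon$ we get $\kappa=O(h\varepsilon)$ and $\lambda=(1-\sigma)^2+O(h^2\varepsilon^2)$. Hence
$$\cosh\kappa=1+\tfrac12(1-\sigma)^2h^2\varepsilon^2+O(\mu^3/h^2).$$
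Substituting this and $e^{-\eta}=1-\varepsilon+\varepsilon^2/2+O(\varepsilon^4)$ in (4.1) yields
$$\delta=(1-\sigma)\varepsilon-\tfrac12\{1+(1-\sigma)^2h^2\}\varepsilon^2+O(\mu^3/h^2).$$
Since $w=U\varepsilon$, inverting the expansion of $U/h$ gives
$$\frac{h\varepsilon}w=1+\frac{h^2-1}3\Big\{(1-\sigma)\varepsilon-\frac{\varepsilon^2}2\Big\}-\frac{(h^2-1)(4h^2-1)}{45}(1-\sigma)^2\varepsilon^2+O(\mu^3).\tag{A.3}$$

In particular, $X=1/w_L=(h/\mu)(1+O(\mu))$. This is a continuous, strictly decreasing function of $\eta$. So $X$ covers $[K_0h,\infty)$ for a suitable $K_0$ as $\mu$ ranges over $(0,\mu_0]$, and $G_h$ is continuous there.

Subtracting (A.3) at $\sigma=\rho$ from (A.3) at $\sigma=-\rho$ gives
$$G_h(X)-X=\frac{2\rho(h^2-1)}{3h}-\frac{4\rho(h^2-1)(4h^2-1)}{45h}\,\varepsilon+O(h\mu^2).$$
Finally, $\mu=O(h/X)$ and $\varepsilon=(hX)^{-1}\{1+O(h/X)\}$. This proves (4.8). $\square$
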